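# Discarding Small Residuals Is Optimal: The Cost–Efficiency Curve of Linear Statistical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest statistical efficiency, relative to ordinary least squares (OLS), that can be reached with $cNd$ operations on an $N\times d$ regression problem. The design is Gaussian and is part of the input. The optimum is over all algorithms built from $+,-,\times,\div$ and sign tests, with no linearity or hardness assumption. For signal-to-noise ratios polynomially between $1$ and $d^2$, the optimal efficiency is about $0.623c$ up to $c\approx1.430$. It then follows the curve $c=1+\Pr\{\chi_1^2>\lambda\}$, efficiency $=\Pr\{\chi_3^2>\lambda\}$. A pilot estimate followed by one correction that skips small residuals attains the whole curve. For arbitrary very tall designs, we also show that $(5/2+o(1))Nd$ operations suffice for OLS accuracy.

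## 1. Introduction

We study the estimation of $\beta$ from

$$Y=X\beta+\zeta,\qquad X\in\mathbb R^{N\times d},\quad N\gg d,$$

where $\zeta$ has mean zero and covariance $\sigma^2I_N$. The benchmark is the OLS estimator $\hat\beta=(X^\top X)^{-1}X^\top Y$.

Much of the sketching literature tries to approach its accuracy with little arithmetic. Solving one sketched problem with $m\gg d$ rows has efficiency about $m/N$ [4], and this order cannot be improved from such a sketch alone [5]. Iterative Double Sketching [3] and the sequential methods of Chen et al. [1,2] recover full accuracy through sketches of increasing size. They are compared by the coefficient of $Nd$ in their cost. For example, the SPCG method of [1] spends $Nd\log_2N$ operations on initialization and $4Nd$ on each full-data iteration. Sparse embeddings remove the logarithm from the sketching cost [6]. For independent rows and fixed $d$, one pass of averaged stochastic gradient descent is asymptotically efficient [7].

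These results do not say where the improvements must stop. The usual lower bounds restrict access to the data, to a sketch [5] or to matrix–vector products [8]. Sussman, Volfovsky and Airoldi [9] proposed studying the whole risk–computation frontier, and computed it within prescribed families of estimators. Algebraic complexity gives exact operation counts for exact problems [10], but an estimator may approximate, branch and ignore data.

We compute the frontier over all arithmetic algorithms (Theorem 3.3). The main contribution is the lower bound. It shows that no scheme for mixing rows, choosing sketch sizes or combining entries nonlinearly improves on a simple rule: compute residuals, and revisit only the rows whose residuals are large.

The rule itself is not new. Censoring by pilot residuals appears in Berberidis, Kekatos and Giannakis [11], and selective backpropagation [12] is a close relative. Our implementation groups equal coefficients, as in the mailman algorithm [13]. The lower bound begins with a fan-out count of the kind used for Boolean circuits [14] and ends with the van Trees argument [17]. The new part connects the two by integrating by parts along directions that the computation cannot see. It borrows the divergence identity of Gaussian analysis [20] and the information-theoretic control of adaptive selection [19].

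Section 2 gives the model and the method, Section 3 states the results, and Section 4 tabulates the curve. Section 5 concludes. The proofs are in Appendix A.

## 2. The censored two-stage method

### 2.1. Notations and preliminaries

The rows of $X$ are $x_i^\top$. Limits are taken as $d\to\infty$, with

$$d^{1+\alpha}\le N\le d^{1/\alpha}$$

for a fixed, arbitrarily small $\alpha\in(0,1/2]$. The noise level $\sigma$ is known.

**Definition 2.1 (Program).** A program is a finite algebraic computation tree (cf. [16]) with input $(X,Y)$. One operation is either

- an application of $+,-,\times$ or $\div$ to inputs, earlier results or real constants, or
- a branch on the sign of an input or earlier result.

Division by zero is not allowed. Each leaf outputs $d$ values, which form $\tilde\beta$. The cost is the length of the longest path. A randomized program is a random choice of such a tree.

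Thus comparing two values costs a subtraction and a test. Memory, addressing and randomness are free, and constants may depend arbitrarily on the outcomes of earlier tests.

Except in Theorem 3.4, the entries of $X$ and $\zeta/\sigma$ are independent standard Gaussians. Then $\|\tilde\beta-\beta\|^2$ is the excess prediction error at a new row, and OLS has risk $(1+o(1))\sigma^2d/N$.

**Definition 2.2 (Efficiency).** The efficiency of a program at signal-to-noise ratio $\rho$ is

$$\operatorname{eff}=\frac{\sigma^2d/N}{\sup_{\|\beta\|^2\le\rho\sigma^2}\mathbb E\|\tilde\beta-\beta\|^2}.$$

For $Z\sim\mathcal N(0,1)$, put $h(\lambda)=\mathbb E(Z^2-\lambda)_+$. If $p=\Pr\{Z^2>\lambda\}$, put

$$\psi(p)=\mathbb E[Z^2;Z^2>\lambda]=h(\lambda)+\lambda p=\Pr\{\chi_3^2>\lambda\}.\tag{1}$$

Let $\lambda_*\approx0.6232$ be the unique solution of $h(\lambda)=\lambda$, and let $p_*=\Pr\{Z^2>\lambda_*\}\approx0.430$.

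### 2.2. The framework

As in SPCG, a cheap first stage prepares the correction made in a second stage. Here the second stage reads a fraction $f$ of the rows and revisits a fraction $p$ of those.

> **Algorithm 1.** Input: $X$, $Y$ and $f,p\in(0,1]$.
>
> *Stage I*
>
> 1. Set $\theta=0$ and $m=\lfloor N/\log d\rfloor$. For $\lceil4/\alpha\rceil$ disjoint batches $(X',Y')$ of $m$ rows, update $\theta\leftarrow\theta+X'^\top(Y'-X'\theta)/m$.
> 2. If $\|\theta\|^2>4\rho\sigma^2$, set $\theta=0$. Round each $\theta_j$ toward zero to a multiple of $\sigma/(\sqrt d\log d)$.
>
> *Stage II*
>
> 3. Take a fraction $f$ of the unused rows, $N_1$ in number, and compute $r_i=y_i-x_i^\top\theta$.
> 4. For the $\lceil pN_1\rceil$ largest $|r_i|$, let $w_i$ be $r_i$ rounded toward zero to a multiple of $N^{-2/3}\|r\|_\infty$. Set the other $w_i$ to zero.
> 5. Output $\displaystyle\tilde\beta=\theta+\frac{\|r\|^2}{N_1\langle w,r\rangle}\sum_iw_ix_i$.

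In steps 3 and 5, terms with equal coefficients are added before they are multiplied.

## 3. Complexity analysis

The first theorem gives the cost and accuracy of the method.

**Theorem 3.1.** *Fix $f,p\in(0,1]$ and let $\rho\le d^{2-\alpha}$. Algorithm 1 costs at most $(f(1+p)+o(1))Nd$ operations and has efficiency at least $f\psi(p)-o(1)$.*

The main theorem is its converse.

**Theorem 3.2 (Lower bound for all programs).** *Fix $c>0$ and let $\rho\ge d^\alpha$. Every randomized program of cost at most $cNd$ satisfies*

$$\operatorname{eff}\le\mathcal E(c)+o(1),\qquad \mathcal E(c):=\min_{0\le\lambda\le\lambda_*}\{h(\lambda)+\lambda(c-1)\}.$$

The two bounds agree at every budget.

**Theorem 3.3 (The exact curve).** *Let $d^\alpha\le\rho\le d^{2-\alpha}$. The best efficiency attainable with $cNd$ operations converges to*

$$\mathcal E(c)=\begin{cases}\lambda_*c,&0<c\le1+p_*,\\ \psi(c-1),&1+p_*\le c\le2,\\ 1,&c\ge2.\end{cases}$$

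The optimal strategy changes at $c=1+p_*$. Below this budget, it ignores some rows entirely and revisits $43\%$ of the others, however small $c$ is. Above it, essentially all rows are read and the extra budget lowers the censoring threshold.

Algorithm 1 relies on an isotropic design and on the upper bound for $\rho$. For arbitrary designs we prove the following.

**Theorem 3.4 (Arbitrary designs).** *Let $N\ge d^9$. For every $\sigma>0$ and $\Omega\ge1$ there is a randomized program of cost $(5/2+o(1))Nd$ with the following property. Suppose that $\max|x_{ij}|$, $\|\beta\|$ and $1/\sigma_{\min}(X)$ are at most $\Omega$, and that $\zeta$ has mean zero and covariance $\sigma^2I_N$. Then, with probability $1-o(1)$,*

$$\|X(\tilde\beta-\hat\beta)\|^2\le o(1)\,\sigma^2d.$$

*The $o(1)$ terms do not depend on $X,\beta,\sigma,\Omega$ or the noise law. If $\Omega\ge d\max(1,\sigma)$, the constant $5/2$ cannot be replaced by a constant below $2$.*

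The computation of $X\theta$ alone normally takes $2Nd$ operations. The program makes those multiplications do two jobs: while evaluating the residuals of half of the rows, they also accumulate the gradient of the other half. It uses a very small parameter, in the spirit of approximate bilinear algorithms [15]. It is a result about exact arithmetic, not a floating-point proposal.

## 4. Numerical values

The table evaluates Theorem 3.3. These are limiting operation counts, not timings.

| Efficiency | 0.5 | 0.8 | 0.891 | 0.95 | 0.99 | 0.999 | 1 |
|---|---|---|---|---|---|---|---|
| Minimal cost$/Nd$ | 0.802 | 1.284 | 1.430 | 1.553 | 1.735 | 1.876 | 2 |
| Rows read, $f$ | 0.561 | 0.898 | 1 | 1 | 1 | 1 | 1 |
| Rows revisited, $p$ | 0.430 | 0.430 | 0.430 | 0.553 | 0.735 | 0.876 | 1 |

As $c\uparrow2$, we have $1-\mathcal E(c)\sim\frac\pi6(2-c)^3$. The last $1\%$ of efficiency therefore accounts for $13\%$ of the optimal cost.

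## 5. Conclusions

For Gaussian designs, the trade-off between arithmetic and efficiency has an exact solution over all programs, and residual censoring attains it. We have not determined the curve for bounded $\rho$ or for $\rho\ge d^2$. For arbitrary designs, the gap between $2$ and $5/2$ also remains open.

## Appendix A. Proofs of the main results

### A.1. Auxiliary lemmas

These lemmas concern a program as in Theorem 3.2. The plan is to reveal everything that it could have learned, and then to show that the score $S=X^\top\zeta/\sigma$ still has a large conditional variance.

Put $n=Nd$ and $z=\zeta/\sigma$. Rescaling $Y$ and the output takes $N+d$ operations. We may therefore assume that $\sigma^2=4d^{1-\alpha}$ and that the cost is $T\le cn+N+d$. Draw the $\beta_j$ independently with density $2\sin^2(\pi\beta_j)$ on $[1,2]$, so that $\|\beta\|^2\le\rho\sigma^2$. For an entry $a=(i,j)$, write $x_a=x_{ij}$ and $\beta_a=\beta_j$.

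Fix an integer $K\ge2$. Constants may depend on $K,c,\alpha$. Set

$$\eta=d^{-\alpha/10},\qquad\gamma=d\eta^4,\qquad\kappa=1/\log d.$$

Then

$$1/\sigma\le\eta,\qquad\sigma^2/\gamma\le\sigma^2d/\gamma^2=4\eta^2.\tag{2}$$

Write $A\lesssim A'$ if $|A|\le L^{O(1)}A'$, where $L=\log d+\max|x_a|+\max|z_i|$. Every fixed moment of $L$ is polylogarithmic in $d$. Hence a quantity $\lesssim\eta n$ has expectation $o(n)$.

**Lemma A.1 (Blocks).** *Fix $Y$, the tree and a leaf. Let $n'$ entries of $X$ feed into a test or an output on the path to that leaf. They can be partitioned into an ordered list of blocks of fewer than $2K$ entries. Each block $B$ is called closed or open and has a rational function $\varphi_B=\mathsf p/\mathsf q$. Its record is $\varphi_B(x_B)$ if it is closed, and the sign of $\varphi_B(x_B)$ if it is open. Moreover:*

1. *The polynomials $\mathsf p,\mathsf q$ have degree at most one in each variable. Their coefficients depend only on earlier records.*
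2. *For almost every $X$, the records determine whether the leaf is reached and, if so, the output.*
3. *The number $t$ of closed blocks satisfies $t+n'\le T+2d+n/K$.*

*Proof.* Delete the results that feed into no test or output. Suppose $T_1$ arithmetic operations and $T_2$ tests remain. There are $n'+T_1$ values, each used at least once, and at most $2T_1+T_2+d$ uses. So at most $T+d-n'$ values are used more than once. Mark these values and the outputs.

Give each entry weight one. In the order of computation, give each result the sum of the weights of its unmarked operands, and mark it if this is at least $K$. All weights are below $2K$, and at most $n/K$ new marks are made.

From each entry, follow the unique use of each unmarked value. The walk stops at a marked value, or at an unmarked value used only in a test. Entries with the same endpoint form a block, which is closed in the first case and open in the second. Order the blocks by their endpoints. This gives (3).

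Each endpoint is a formula that contains each entry of its block once. Its other arguments are constants and earlier marked values. The rules for adding, multiplying and dividing fractions give (1). If a denominator vanishes identically, replace the formula by zero; this does not affect inputs that follow the path. Every marked value and every tested sign is a function of the records, which gives (2). ∎

Call an entry *free* if it lies in no block, or if $\varphi_B$ does not depend on it. Eliminate such entries from $\mathsf p,\mathsf q$, and make each one an open block with $\mathsf p=\mathsf q=1$. Let $R(B)$ be the set of rows that meet $B$.

Let $\mathcal O$ be generated by $\beta$, $Y$, the tree, the leaf reached and its records. The output is $\mathcal O$-measurable. In all derivatives below, $\mathcal O$-measurable quantities are held fixed.

For a polynomial, $\|\cdot\|$ is the Euclidean norm of its coefficients. In a closed block, put

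$$P_a=\mathsf q\,\partial_a\mathsf p-\mathsf p\,\partial_a\mathsf q=\mathsf q^2\partial_a\varphi_B\ne0.$$

By Lemma A.1(1), $P_a$ does not depend on $x_a$. The *basic fields* are

$$\frac{P_b\partial_a-P_a\partial_b}{\max(\|P_a\|,\|P_b\|)}\quad(a\ne b\text{ in a closed block}),\qquad\frac{\mathsf p\mathsf q\,\partial_a}{\|\mathsf p\mathsf q\|}\quad(a\text{ in an open block}).$$

We view such a field $D$ as an $N\times d$ matrix and put $b_D=D\beta\in\mathbb R^N$. We identify $D$ with the field $(D,-b_D/\sigma)$ on $(X,z)$-space, which leaves $Y$ unchanged.

A field is *admissible* if it is a combination of basic fields whose coefficients are smooth in $(X,z)$, with derivatives of polynomial growth. Define

$$\delta V=\langle V,(X,z)\rangle-\operatorname{div}V.$$

Then $\delta(gV)=g\,\delta V-Vg$, where $Vg$ is the derivative of $g$ along $V$.

**Lemma A.2 (Integration by parts).** *Let $\nu_B$ be the standard Gaussian law of $x_B$ conditioned on its record. Given $\mathcal O$, the law of $X$ is proportional to*

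$$e^{-\|Y-X\beta\|^2/2\sigma^2}\prod_B\nu_B(dx_B).\tag{3}$$

*Every admissible $V$ satisfies $\mathbb E[\delta V\mid\mathcal O]=0$.*

*Proof.* Fix $\beta$, $Y$, the tree and a leaf. Under the standard Gaussian law, reveal the records in order. Given the earlier records, each one involves only its own block. Conditioning on all of them therefore gives $\prod_B\nu_B$. Reaching the leaf is a function of the records, so Bayes' formula gives (3).

By Fubini's theorem, it now suffices to prove, for a basic field $D$ of $B$ and a smooth compactly supported $g$, that

$$\int\bigl(Dg+g\operatorname{div}D-g\langle D,x_B\rangle\bigr)\,d\nu_B=0.\tag{4}$$

Indeed, truncation extends (4) to polynomial growth, and the exponential in (3) can be absorbed into $g$.

Let $B$ be closed and let $H$ be smooth on the projective line. The function $H([\mathsf p:\mathsf q])$ is bounded. Off $\{\mathsf p=\mathsf q=0\}$, it is smooth and annihilated by $D$. Multiply it by a smooth cutoff of $(\mathsf p,\mathsf q)/\varepsilon$ that vanishes near the origin, and integrate by parts against the Gaussian law.

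On compact sets, $|D|$ is at most a constant times $|\mathsf p|+|\mathsf q|$. So the derivative of the cutoff along $D$ stays bounded and tends to zero almost everywhere as $\varepsilon\to0$. The integrand of (4) is thus orthogonal to every $H([\mathsf p:\mathsf q])$. Using a countable $C^1$-dense family of $g$ gives (4) for almost every record. For an open block, use a cutoff of $\mathsf p\mathsf q/\varepsilon$ on the set where $\mathsf p\mathsf q$ has the recorded sign. ∎

Call a block *degenerate* if $|F(x_B)|<\kappa\|F\|$ for some $F$ in the following list: the $P_a$ and the $\beta_aP_b-\beta_bP_a$ if it is closed, and $\mathsf p\mathsf q$ if it is open.

**Lemma A.3.** *The expected number of degenerate blocks is $o(n)$.*

*Proof.* For a polynomial of degree at most $k$ in standard Gaussian variables, the Carbery–Wright inequality [18] gives

$$\Pr\{|F|\le\varepsilon(\mathbb EF^2)^{1/2}\}=O(k\varepsilon^{1/k}).$$

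Suppose first that $X$ is independent of $(\beta,Y)$. For a fixed leaf, each block is then degenerate with probability at most some $\varepsilon_d\to0$, given the earlier blocks. So the number $\Xi$ of degenerate blocks for that leaf satisfies $\mathbb E\varepsilon_d^{-\Xi}\le2^n$. There are at most $3^T$ leaves, so at the leaf actually reached the bound is $3^T2^n$.

The true law has relative entropy $\frac N2\mathbb E\log(1+\|\beta\|^2/\sigma^2)=O(n)$ with respect to this independent law. Apply the inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$. It gives $\log(1/\varepsilon_d)\,\mathbb E\Xi=O(n)$. ∎

A *part* is a nonempty intersection of a closed block with a row. A part $J$ is *aligned* if

$$\|\beta_aP_b-\beta_bP_a\|\le\eta\max(\|P_a\|,\|P_b\|)\qquad(a,b\in J).$$

For each aligned part, choose an orthonormal basis of $\{u\in\mathbb R^J:\sum_a u_a\beta_a=0\}$. These vectors and the coordinate vectors of the free entries are the *flat directions*. They are orthonormal in $\mathbb R^{N\times d}$.

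Let $i(u)$ be the row of $u$, and let $u_j$ be its coordinate in column $j$. Let $k_i$ be the number of flat directions in row $i$.

Call a field *small* if it depends on one block, has $O(1)$ nonzero coordinates, and these coordinates and their first derivatives are $\lesssim\eta$.

**Lemma A.4 (Flat directions).** *For each flat direction $u$ there are an admissible field $E_u$ and a function $\chi_u\in[0,1]$. Both depend only on the block of $u$, and their derivatives of order at most two are $\lesssim1$. They satisfy:*

1. *The field $E_u-(\chi_uu,0)$ is small. It is supported on $z_{i(u)}$ and on entries of row $i(u)$.*
2. *Each partial derivative of $E_u$ is an admissible field plus a small field.*
3. *If $u,u'$ lie in the same block, possibly with $u=u'$, then $\partial_u\chi_{u'}\lesssim\eta$ or $\partial_{u'}\chi_u\lesssim\eta$.*
4. *$\mathbb E\sum_u(1-\chi_u)=o(n)$.*

*Proof.* By (2), the $z$-components of the fields below are small. For a free entry $a$, take $E_u=\partial_a$ and $\chi_u=1$.

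Let $u$ belong to an aligned part $J$. Put $m_J=\max_{b\in J}\|P_b\|$, $Q_b=P_b/\beta_b$ and $\partial'_b=\partial_b/\beta_b$. For $b,c\in J$, we have $\|Q_b-Q_c\|=O(\eta m_J)$ and $\|Q_b\|\asymp m_J$. Since $\partial_cQ_c=0$, also $\|\partial_cQ_b\|=O(\eta m_J)$.

The vector $(P_a)$ is a scalar function times a gradient, so it is orthogonal to its curl. For every $a$ in the block, this gives

$$P_a(\partial'_bQ_c-\partial'_cQ_b)+Q_b\partial'_cP_a-Q_c\partial'_bP_a+Q_c\partial_aQ_b-Q_b\partial_aQ_c=0.$$

Consequently

$$\|Q_b(\partial'_c-\partial'_b)P_a\|=O\bigl(\eta m_J(\|P_a\|+m_J)\bigr).$$

For polynomials of bounded degree in boundedly many variables, $\|FF'\|\asymp\|F\|\|F'\|$. Also, $\partial_u$ is a bounded combination of the operators $\partial'_c-\partial'_b$. Hence

$$\|\partial_uP_a\|=O\bigl(\eta(\|P_a\|+m_J)\bigr).\tag{5}$$

Now fix $a\in J$ with $\|P_a\|=m_J$. Put $F=P_a/m_J$ and $F_u=\sum_bu_bP_b/m_J$, so that $\|F_u\|=O(\eta)$. Define

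$$\chi_u=\frac{F^2}{F^2+\kappa^4},\qquad E_u=\frac{F}{F^2+\kappa^4}\,(Fu-F_ue_a).$$

The field $Fu-F_ue_a$ is a combination of basic fields, so $E_u$ is admissible, and (1) is immediate. Claim (2) follows from

$$\partial E_u=\frac{2\kappa^4\,\partial F}{(F^2+\kappa^4)^2}(Fu-F_ue_a)-\frac{F\,\partial F_u-F_u\,\partial F}{F^2+\kappa^4}\,e_a.$$

If $u'$ belongs to a part $J'$ with $m_{J'}\ge m_J$, then (5) gives $\partial_u\chi_{u'}\lesssim\eta$. This proves claim (3). In a nondegenerate block, $1-\chi_u\le\kappa^2$, so Lemma A.3 gives claim (4). ∎

Flat directions describe lost information about $X$. To describe lost information about $z$, define the following functions of $X$:

$$\Gamma=\sum_{D\text{ basic}}b_Db_D^\top,\qquad G=(\Gamma+\gamma I)^{-1},\qquad\Pi=\gamma G,\qquad C=I-\Pi=\Gamma G.$$

Informally, $\Pi_{ii}\in[0,1]$ is the visible fraction of the $i$th residual.

**Lemma A.5.** *We have $\sum_{i,i'}|\Pi_{ii'}|\le N$ and*

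$$\mathbb E\sum_i(d-k_i)\Pi_{ii}\le\mathbb Et+o(n).$$

*Proof.* Each $b_D$ has at most two nonzero coordinates. Give them opposite signs, keeping their absolute values, and call the resulting matrices $\Gamma'$ and $\Pi'$. For large $s$, we have $|sI-\Gamma|\le sI-\Gamma'$ entrywise. The Neumann series then gives $|\Pi|\le\Pi'$ entrywise. Since $\mathbf1^\top\Pi'\mathbf1\le N$, the first claim follows.

Next, $\sum_Db_D^\top\Pi b_D=\operatorname{tr}(\Pi\Gamma)\le\gamma N$. So all but $\eta n$ blocks satisfy

$$\sum_{D\text{ in }B}b_D^\top\Pi b_D\le\eta^3.\tag{6}$$

Split $\sum_i(d-k_i)\Pi_{ii}$ by blocks. Each contributes at most $2K$. By Lemma A.3, it suffices to treat nondegenerate blocks satisfying (6).

- An entry of an open block in row $i$ has a field with $b_D=se_i$ and $|s|\ge\kappa$. Thus $\Pi_{ii}\le\eta^3/\kappa^2$.
- A part in row $i$ that is not aligned has such a field with $|s|\ge\eta\kappa$. Thus $\Pi_{ii}\le\eta/\kappa^2$.
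- Each aligned part in row $i$ contributes exactly $\Pi_{ii}$.

It remains to show that $\sum_{i\in R(B)}\Pi_{ii}\le1+o(1)$ for closed $B$. Let $a_0$, in row $i_0$, maximize $\|P_a\|$ over $B$. Pair it with one entry from each other row $i\in R(B)$. This gives vectors $b_D=s_ie_i+s_i'e_{i_0}$ with $|s_i|\ge\kappa$.

They span a hyperplane of $\mathbb R^{R(B)}$. By (6) and Cauchy–Schwarz, the Rayleigh quotient of $\Pi$ on this hyperplane is at most $\eta^3/\kappa^2$. The remaining direction contributes at most one to the trace. ∎

**Lemma A.6 (Unexplained variance).** *Let $\mathcal L=\mathbb E\|S-\mathbb E[S\mid\mathcal O]\|^2$, where $S=X^\top z$. Then*

$$\mathcal L\ge\mathbb E\sum_i\bigl[k_iz_i^2+(d-k_i)(1-\Pi_{ii})\bigr]-o(n).$$

*Proof.* **Step 1: a variational bound.** For admissible $V$, Lemma A.2 gives

$$\mathbb E[\delta V\mid\mathcal O]=0,\qquad\mathbb E[S_j\,\delta V]=\mathbb E[VS_j],\qquad\mathbb E(\delta V)^2=\mathbb E[V(\delta V)].$$

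Direct differentiation gives $V(\delta V)=\|V\|^2+\operatorname{tr}((\nabla V)^2)+\delta(\nabla_VV)$. Expanding $\mathbb E(S_j-\mathbb E[S_j\mid\mathcal O]-\delta V)^2\ge0$, we obtain

$$\mathbb E\operatorname{Var}(S_j\mid\mathcal O)\ge\mathbb E\bigl[2VS_j-\|V\|^2-\operatorname{tr}((\nabla V)^2)-\delta(\nabla_VV)\bigr].\tag{7}$$

The last term must be kept, because $\nabla_VV$ need not be admissible.

**Step 2: the field.** Let $\mathcal P$ be the orthogonal projector onto the flat directions. Fix $j$, and put

$$x=Xe_j,\qquad\tilde x=(X-\mathcal PX)e_j,\qquad\xi=G\tilde x.$$

Take

$$V=\sum_ug_uE_u+\sum_Dg_DD,\qquad g_u=z_{i(u)}u_j,\qquad g_D=-\sigma b_D^\top\xi.$$

Only $O(1)$ of the $g_u$ are nonzero in each row. The $z$-component of the second sum is exactly $C\tilde x$.

Each row meets at most $d$ blocks, so

$$\sum_B\|w_{R(B)}\|^2\le d\|w\|^2\qquad(w\in\mathbb R^N).\tag{8}$$

For $a\in B$, the matrix $\partial_a\Gamma$ is supported on $R(B)\times R(B)$ and has norm $\lesssim1$. Since $\|\xi\|^2\lesssim N/\gamma^2$, inequality (8) gives

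$$\sum_a\|(\partial_a\Gamma)\xi\|^2+\sum_{a,D}|(\partial_ab_D)^\top\xi|^2\lesssim dN/\gamma^2.\tag{9}$$

Furthermore,

$$\partial_a\xi=G\bigl(\partial_a\tilde x-(\partial_a\Gamma)\xi\bigr),\qquad\sum_a\|\partial_a\tilde x\|^2\le N,\qquad G\Gamma G\preceq I/\gamma.$$

Together with (2), these imply

$$\sum_D(g_D^2+\|\nabla g_D\|^2)\lesssim\eta^2N,\qquad\sum_u(g_u^2+\|\nabla g_u\|^2)\lesssim N.\tag{10}$$

Let $V_0=(\sum_ug_u\chi_uu,\ C\tilde x)$, and let $M$ be its Jacobian computed with $C$ held fixed. The omitted derivative is $(\partial_aC)\tilde x=\Pi(\partial_a\Gamma)\xi$, which is controlled by (9). Thus Lemma A.4(1) and (10) give

$$\|V-V_0\|+\|\nabla V-M\|_F\lesssim\eta\sqrt N,\qquad\|V_0\|+\|M\|_F\lesssim\sqrt N.\tag{11}$$

**Step 3: the last two terms of (7) are negligible.** The $X$-component of $M$ takes values in the range of $\mathcal P$. Its $z$-component vanishes on that range and on all $z$-directions. Therefore

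$$\operatorname{tr}M^2=\sum_{u,u'}g_ug_{u'}(\partial_{u'}\chi_u)(\partial_u\chi_{u'})\lesssim\eta N$$

by Lemma A.4(3), since only pairs from the same block contribute. By (11), $\operatorname{tr}((\nabla V)^2)\lesssim\eta N$.

Write $V=\sum_kg_kE_k$, with $k$ running over both sums. By Lemma A.4(2), $\nabla_VV$ differs by an admissible field from

$$W=\sum_{k,l\text{ in the same block}}g_kg_lW_{kl}.$$

Here $W_{kl}$ has $O(1)$ nonzero coordinates. They and their first derivatives are $\lesssim\eta$ if $k$ is a flat direction, and $\lesssim1$ otherwise. Applying $\delta$ term by term, and then using (10) and Cauchy–Schwarz, gives $\delta W\lesssim\eta N$. Lemma A.2 now gives $\mathbb E\,\delta(\nabla_VV)=o(N)$. All these estimates are uniform in $j$.

**Step 4: the main terms.** We have $\nabla S_j=(ze_j^\top,x)$. Since $\chi_u^2\le\chi_u$ and $C^2\preceq C$,

$$2V_0S_j-\|V_0\|^2\ge\sum_u\chi_uu_j^2z_{i(u)}^2+x^\top Cx-(x-\tilde x)^\top C(x-\tilde x).$$

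Sum (7) over $j$ and use (11). Lemma A.4(4) and Cauchy–Schwarz allow us to replace $\chi_u$ by one. This gives

$$\mathcal L\ge\mathbb E\Bigl[\sum_ik_iz_i^2+\langle X,CX\rangle-\langle\mathcal PX,C\,\mathcal PX\rangle\Bigr]-o(n).\tag{12}$$

The largest entry of $|XX^\top-dI|$ has expectation $O(\sqrt{d\log N})=o(d)$. Lemma A.5 gives $\sum|C_{ii'}|\le2N$. Hence

$$\mathbb E\langle X,CX\rangle=d\,\mathbb E\operatorname{tr}C+o(n).\tag{13}$$

The last term of (12) is $\sum_u\langle u,X\rangle f_u$, where $f_u=\langle u,C\,\mathcal PX\rangle$. We have

$$\sum_uf_u^2\le\|X\|_F^2,\qquad\sum_u\langle u,X\rangle^4\le2K\sum_ax_a^4.$$

Lemma A.4(1) and (3) give $\delta E_u-\chi_u\langle u,X\rangle\lesssim\eta$. By Lemma A.4(4), Cauchy–Schwarz and Lemma A.2,

$$\mathbb E\sum_u\langle u,X\rangle f_u=\mathbb E\sum_uf_u\,\delta E_u+o(n)=\mathbb E\sum_uE_uf_u+o(n).$$

In $E_uf_u$, differentiating $X$ gives $\chi_uC_{i(u)i(u)}$, up to an error $\lesssim\eta$. Differentiating $C$ gives $\langle u,\Pi(E_u\Gamma)G\,\mathcal PX\rangle$. By (8), the squares of these last terms have sum $\lesssim dn/\gamma^2\le\eta^2n$, so the terms themselves have sum $\lesssim\eta n$. Therefore

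$$\mathbb E\langle\mathcal PX,C\,\mathcal PX\rangle\le\mathbb E\sum_ik_iC_{ii}+o(n).$$

Combining this with (12) and (13) proves the lemma. ∎

### A.2. Proof of Theorem 3.1

Put $v=\beta-\theta$. One update in step 1 changes $\mathbb E\|v\|^2$ to

$$\frac{d+1}{m}\,\mathbb E\|v\|^2+\frac{\sigma^2d}{m}.$$

For large $d$, we have $(d+1)/m\le d^{-\alpha/2}$. So step 1 ends with $\mathbb E\|v\|^2=o(\sigma^2)$, uniformly in $\beta$. The reset does not increase $\|v\|$, and rounding changes it by at most $\sigma/\log d$.

Stage I costs $o(Nd)$. If the rounded $\theta$ has $k$ distinct coordinates, the bound $\|\theta\|^2\le4\rho\sigma^2$ gives $k^3=O(1+\rho d\log^2d)$. Thus $k=o(d)$, and each residual costs $d+o(d)$. Sorting and rounding the residuals cost $O(N\log N)$. Step 5 costs $pN_1d+O(N^{2/3}d+N)$. This proves the cost bound.

Condition on $\theta$ and put $s^2=\sigma^2+\|v\|^2$. The $r_i$ are independent $\mathcal N(0,s^2)$ variables, and

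$$x_i=vr_i/s^2+x_i^\perp.$$

The $x_i^\perp$ are independent centered Gaussians, independent of $r$, with covariance at most $I$. Since $\langle w,r\rangle\ge\|w\|^2$, the conditional risk is at most

$$\frac{2\|v\|^2}{N_1}+d\,\mathbb E\frac{(\|r\|^2/N_1)^2}{\|w\|^2}.$$

Rounding changes the norm of the retained residuals by a relative amount at most $N^{-1/6}$. By the law of large numbers, $\|r\|^2/(N_1s^2)\to1$ and $\|w\|^2/(N_1s^2)\to\psi(p)$. The deterministic bound $\|w\|^2\ge(p-o(1))\|r\|^2$ gives uniform integrability. Averaging over $\theta$ bounds the risk by $(1+o(1))\sigma^2d/(f\psi(p)N)$. ∎

### A.3. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Fix $\lambda\in[0,\lambda_*]$, so that $\lambda\le h(\lambda)\le1$. Let $m_i\le k_i$ be the number of free entries in row $i$. Then $\sum_im_i\ge n-n'$.

Suppose $m_i>0$. By (3), given $\mathcal O$ and all entries that are not free, $z_i$ is Gaussian with variance $v_i\in[1-\sigma^2/m_i,1]$. The function $(z^2-\lambda)_+$ is even and convex. Its conditional mean is therefore at least

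$$\mathbb E(v_iZ^2-\lambda)_+\ge h(\lambda)-\sigma^2/m_i.$$

Since $\sigma^2N=o(n)$,

$$\mathbb E\sum_im_i(z_i^2-\lambda)_+\ge\lambda\,\mathbb E(n-n')-o(n).$$

Now use Lemmas A.5 and A.6, together with $1-\Pi_{ii}+\lambda\Pi_{ii}\ge\lambda$:

$$\begin{aligned}\mathcal L+\lambda\,\mathbb Et&\ge\mathbb E\sum_i\bigl[k_iz_i^2+\lambda(d-k_i)\bigr]-o(n)\\&\ge\mathbb E\sum_i\bigl[d\min(z_i^2,\lambda)+m_i(z_i^2-\lambda)_+\bigr]-o(n)\\&\ge n(1-h(\lambda))+\lambda\,\mathbb E(n-n')-o(n).\end{aligned}$$

Apply Lemma A.1(3) and optimize over $\lambda$. This gives

$$\mathcal L\ge n\bigl(1-\mathcal E(c)-1/K-o(1)\bigr).\tag{14}$$

Since $\mathbb E\|S\|^2=n$, we conclude that $\mathbb E\|\mathbb E[S\mid\mathcal O]\|^2\le n(\mathcal E(c)+1/K+o(1))$.

Let $\varpi$ be the prior density. It satisfies $\mathbb E\|\nabla\log\varpi\|^2=4\pi^2d$. We may assume that the risk is finite. Integration by parts in $\beta$, with $(X,Y)$ fixed, gives

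$$d=\mathbb E\langle\tilde\beta-\beta,\ S/\sigma+\nabla\log\varpi(\beta)\rangle.$$

Because $\tilde\beta-\beta$ is $\mathcal O$-measurable, we may replace $S$ by $\mathbb E[S\mid\mathcal O]$. Cauchy–Schwarz and $\sigma^2=o(N)$ then give

$$\mathbb E\|\tilde\beta-\beta\|^2\ge\frac{\sigma^2d}{N(\mathcal E(c)+1/K+o(1))}.$$

The worst-case risk is at least this Bayes risk. Let $d\to\infty$, and then $K\to\infty$. ∎

*Proof of Theorem 3.3.* If $c\le1+p_*$, take $\lambda=\lambda_*$, $p=p_*$ and $f=c/(1+p_*)$. If $1+p_*\le c\le2$, take $f=1$ and $p=c-1$, and choose $\lambda$ with $\Pr\{Z^2>\lambda\}=p$. If $c\ge2$, take $f=p=1$ and $\lambda=0$.

In each case $f(1+p)\le c$, and (1) gives $f\psi(p)=h(\lambda)+\lambda(c-1)$. So Theorems 3.1 and 3.2 match. An arbitrarily small decrease of $f$ absorbs the $o(Nd)$ term in the cost. ∎

### A.4. Proof of Theorem 3.4

We first describe an estimator and then show how to evaluate it. Put $\ell=\log d$. The program stops if it exceeds its budget. By Markov's inequality, the overheads below may therefore be bounded in expectation.

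**The estimator.** Include each row in a set $J$ independently with probability $1/(d\ell)$. Put

$$A=X_J^\top X_J+(\sigma/\Omega)^2I,\qquad\theta=A^{-1}X_J^\top Y_J,\qquad\tau_i=x_i^\top A^{-1}x_i.$$

Computing $\theta$ costs $o(Nd)$. For $v=\beta-\theta$, the bias–variance decomposition gives $\mathbb E_\zeta(x_i^\top v)^2\le2\sigma^2\tau_i$.

Following [21], $\min(\tau_i,1)$ is at most twice the ridge leverage of $i$ in $J\cup\{i\}$. That leverage is independent of whether $i\in J$, and its sum over $J$ is at most $d$. Hence

$$\mathbb E\sum_i\min(\tau_i,1)\le2d^2\ell.\tag{15}$$

Replace each coordinate of $\theta$ smaller than $\sigma/(2Nd\Omega)$ in absolute value by this number. This changes each $x_i^\top v$ by at most $\sigma/N$.

Let $r=Y-X\theta$, and draw a threshold uniformly from $[\sigma\ell\sqrt d,\,2\sigma\ell\sqrt d]$. Call a row *large* if $|r_i|$ exceeds it, and let $\mathcal R$ be the set of other rows. By (15) and Markov's inequality, the expected number of large rows is $O(N/(d\ell^2)+d^2\ell)$. Their Gram matrix $H_0$ therefore costs $o(Nd)$.

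For rows of $\mathcal R$ with $\tau_i>1$, use $(x_i^\top v)^2\le2r_i^2+2\zeta_i^2$. Then (15) gives

$$\mathbb E\|X_{\mathcal R}v\|^2=O(\sigma^2d^3\ell^3).$$

For $i\in\mathcal R$, put $w_i=(\sigma/\ell)\lfloor\ell r_i/\sigma+U_i\rfloor$, with independent uniform $U_i\in[0,1]$. For large rows, put $w_i=r_i$. Let $\Phi$ be an independent CountSketch with $m=\lceil d^3\ell^4\rceil$ rows, and set

$$H=H_0+(\Phi X_{\mathcal R})^\top\Phi X_{\mathcal R},\qquad\tilde\beta=\theta+H^{-1}X^\top w.$$

For the analysis, change coordinates so that $X^\top X=I$. Then

$$\tilde\beta-\hat\beta=H^{-1}\bigl[X^\top(w-r)-(H-I)(v+X^\top\zeta)\bigr].$$

The rounding is unbiased, so $\mathbb E\|X^\top(w-r)\|^2\le\sigma^2d/\ell^2$. CountSketch satisfies

$$\mathbb E\|A_1^\top(\Phi^\top\Phi-I)A_2\|_F^2\le2\|A_1\|_F^2\|A_2\|_F^2/m$$

for fixed $A_1,A_2$ [22]. Thus $\mathbb E\|H-I\|_F^2\le2d^2/m$ and $\mathbb E\|(H-I)v\|^2=O(\sigma^2d/\ell)$. Markov's inequality proves the claimed accuracy.

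**Evaluation.** Label each row of $\mathcal R$ by $w_i$, its hash bucket and its sign. Give the large rows one further label. There are $M=O(d^{7/2}\ell^6)$ labels, and finding a label from a residual takes $O(\ell)$ operations. Given the sum of the rows with each label, the rest of the estimator costs $o(Nd)$.

Put $\mu_k=\theta_k/\theta_{k+1}$ for $k<d$, and $\mu_d=\theta_d$. Let $\varepsilon>0$ be a small constant of the program. Call the first $\lfloor N/2\rfloor$ rows *donors* and the others *carriers*.

Give each donor $i$ an independent uniform type $k\in\{1,\dots,d\}$. Using the $d^2$ precomputed numbers $\varepsilon^2\mu_k\theta_j$, compute in $2d$ operations all the partial sums

$$a_{ij}=\mu_k+\sum_{l\le j}(\varepsilon^2\mu_k\theta_l)x_{il}=\mu_k(1+\varepsilon^2s_{ij}),\qquad s_{ij}=\sum_{l\le j}\theta_lx_{il}.$$

The last of these gives the exact residual, and hence the label.

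Form *teams* of $d$ donors with a common label, one of each type. If a label has $N'$ donors, the variances of its $d$ type counts sum to at most $N'$. So at most $d\sqrt{N'}$ of these donors are left over in expectation. The total is at most $d\sqrt{MN}=o(N)$, and these rows are summed directly.

Assign $d$ carriers to each team $(i_1,\dots,i_d)$, where $i_k$ has type $k$. The $j$th carrier, with row $x$, spends $2d$ operations on Horner's rule:

$$c_0=\frac1{\varepsilon\theta_1},\qquad c_k=(c_{k-1}+x_k)\,a_{i_kj}\quad(k=1,\dots,d).$$

Since $\prod_{l\ge k}\mu_l=\theta_k$,

$$c_d-\varepsilon^{-1}=x^\top\theta+\varepsilon\sum_ks_{i_kj}+O(\varepsilon^2).\tag{16}$$

This gives the carrier's residual to within $O(\varepsilon)$, and we use it to choose a label. Unassigned carriers compute their residuals directly.

With $d$ more additions per row, sum the carriers in groups indexed by the team's label, the index $j$ and the carrier's own label. There are $O(M^2d)$ groups. Spending $O(d)$ operations on each costs $O(d^9\ell^{12})=o(Nd)$. The group sums give the carriers' label sums.

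They also give the donors' label sums. Fix a donor label and an index $j$, and add (16) over the corresponding carriers. The group sums determine $\sum x^\top\theta$ exactly. Subtract it and divide by $\varepsilon$. The result is $\sum_is_{ij}+O(\varepsilon)$, summed over all team members with that label. Taking differences in $j$ and dividing by $\theta_j$ gives $\sum_ix_{ij}+O(\varepsilon)$.

Donors cost $2d$ operations each and carriers cost $3d$, so the total is $(5/2+o(1))Nd$.

With probability $1-o(1)$, we have $\|\theta\|\le N\Omega+\sigma$, $\|\zeta\|\le N\sigma$ and $H\succeq X^\top X/2$. On this event, the constants in the error terms are bounded in terms of $N,d,\sigma,\Omega$. The threshold and the $U_i$ have bounded densities. So for sufficiently small $\varepsilon$, all labels agree with the exact ones with probability $1-o(1)$, and the change in $X\tilde\beta$ is $o(\sigma\sqrt d)$.

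**The lower bound.** Suppose the guarantee held at cost $cNd$ with $c<2$. The Gaussian instance of Section A.1, before rescaling, satisfies the hypotheses with probability $1-o(1)$.

We have $S=X^\top X(\hat\beta-\beta)/\sigma$, and $\|X^\top X/N-I\|\to0$ in probability. So the $\mathcal O$-measurable vector $N(\tilde\beta-\beta)/\sigma$ differs from $S$ by $o(\sqrt n)$ in probability. Project it onto the ball of radius $2\sqrt n$. Since $\|S\|^2/n\to1$ in $L^2$, it follows that $\mathcal L=o(n)$. As $\mathcal E(c)<1$, this contradicts (14) for large $K$. ∎

## References

1. G.-Y. Chen, D.-Y. Xie, X. Yang, Z.-H. Zheng. Sequential preconditioned conjugate gradient method for linear statistical models. arXiv:2607.25272.
2. G.-Y. Chen, D.-Y. Xie, X. Yang. Sequential least-squares estimators with fast randomized sketching for linear statistical models. arXiv:2509.06856.
3. R. Wang, Y. Ouyang, W. Xu. Iterative double sketching for faster least-squares optimization. ICML, 2022.
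4. E. Dobriban, S. Liu. Asymptotics for sketching in least squares regression. NeurIPS, 2019.
5. M. Pilanci, M. J. Wainwright. Iterative Hessian sketch. *JMLR* 17, 2016.
6. S. Chenakkod, M. Dereziński, X. Dong, M. Rudelson. Optimal embedding dimension for sparse subspace embeddings. STOC, 2024.
7. B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30, 1992.
8. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
9. D. L. Sussman, A. Volfovsky, E. M. Airoldi. Analyzing statistical and computational tradeoffs of estimation procedures. arXiv:1506.07925.
10. S. Winograd. On the number of multiplications necessary to compute certain functions. *Comm. Pure Appl. Math.* 23, 1970.
11. D. Berberidis, V. Kekatos, G. B. Giannakis. Online censoring for large-scale regressions with application to streaming big data. arXiv:1507.07536.
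12. A. H. Jiang et al. Accelerating deep learning by focusing on the biggest losers. arXiv:1910.00762.
13. E. Liberty, S. W. Zucker. The mailman algorithm. *Inform. Process. Lett.* 109, 2009.
14. C. P. Schnorr. Zwei lineare untere Schranken für die Komplexität Boolescher Funktionen. *Computing* 13, 1974.
15. D. Bini, M. Capovani, F. Romani, G. Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Inform. Process. Lett.* 8, 1979.
16. M. Ben-Or. Lower bounds for algebraic computation trees. STOC, 1983.
17. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality. *Bernoulli* 1, 1995.
18. A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.
19. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
20. D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.
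21. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
22. D. P. Woodruff. Sketching as a tool for numerical linear algebra. *Found. Trends Theor. Comput. Sci.* 10, 2014.
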